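\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{When One Periodic Route Is Optimal: \\ Freshness in Arbitrary Unsynchronized Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to keep a file fresh at one user through an arbitrary directed network of caches. Links have no delay and no feedback, and the nodes are not synchronized. We optimize over all stationary update schedules, Poisson or not. If the file changes according to a Poisson process and the links are scheduled independently, we show that periodic updating along one fixed route is exactly optimal under any single linear rate budget. This holds even when the links lose packets independently, so path diversity never pays for its cost. For lossless links, we also let each node coordinate its outgoing links. One fixed periodic route with $10\%$ more budget then matches every policy for a Poisson source, and time sharing among periodic routes is exactly optimal for every stationary source. For general sources, no constant increase in budget lets a fixed periodic route match every policy. Finally, for many Poisson files under $M$ linear budgets, we compute fixed periodic routes whose total freshness is within $M+\epsilon$ of the optimum, in time polynomial in the input size and $1/\epsilon$.
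\end{abstract}

\section{Introduction}
A cached copy of a changing file is useful only while it agrees with the original. The fraction of time during which it does is called binary freshness \cite{cho03,bastopcu20}. When updates pass through a network of caches, the designer has to choose both the links that carry the file and the times at which they transmit.

Our starting point is \cite{kaswan21}, where a source reaches a user through $K$ parallel caches and every link transmits at Poisson times. That work finds that merging the rates of two routes improves freshness, and uses this to build an approximate rate allocation. The merge relies on all routes having the same shape. In a general network, routes overlap and differ in length, price and reliability, so there is no evident way to merge them. Moreover, Poisson updating is already suboptimal on a single link \cite{cho03}. We therefore ask whether consolidation is a property of the best update policy in every network.

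Earlier work treats the two choices separately. For Poisson links in arbitrary graphs, freshness is characterized by a recursion over sets of nodes in \cite{bastopcu21}, and the age of information is identified with a first passage time in \cite{maranzatto25}. The mean of this passage time is at least an effective resistance \cite{lyons99}. For non-Poisson links, \cite{kaswan23} shows that the mean age along a cascade of caches is additive and favors constant update intervals, and \cite{srivastava26} finds the age scaling of rings. Reference \cite{tripathi21} optimizes stationary randomized schedules on prescribed paths. To our knowledge, binary freshness has not been optimized jointly over routes and update processes in networks with several paths.

In this paper, we carry out this optimization for stationary schedules without feedback, with one user per file. We obtain the following results.
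\begin{itemize}
\item For a Poisson source and independently scheduled lossy links, the rates of any policy dominate an average of the rates of periodic single-route policies, \emph{each} of which is at least as fresh (Theorem~\ref{thm:exact}). Hence, one fixed periodic route is optimal under any single linear budget.
\item If the links are lossless and each node may coordinate its outgoing links, for example by round robin, the same holds with the rates multiplied by $1.1$ (Theorem~\ref{thm:node}).
\item For any policy in this coordinated lossless model, one time sharing of periodic routes, with no larger average rates, is at least as fresh for all stationary sources simultaneously (Theorem~\ref{thm:share}). For general sources, the time sharing cannot be removed (Lemma~\ref{lem:example}).
\item For many Poisson files under $M$ linear budgets, fixed periodic routes come within $M+\epsilon$ of the optimal total freshness and can be found efficiently (Theorem~\ref{thm:alg}).
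\end{itemize}

Several ideas in the proofs come from elsewhere. We choose routes by a Wardrop equilibrium \cite{beckmann56}, which takes the place of the electrical flow of \cite{lyons99}. The comparison with exponential variables is of a type standard in reliability theory \cite{barlow75}. Theorem~\ref{thm:node} uses thresholds as prophet inequalities do \cite{samuelcahn84}. The periods in Theorem~\ref{thm:share} generalize the auction thresholds whose means are studied, for independent costs, in \cite{janson13}.

\section{System Model and Problem Formulation}\label{sect:model}
The network is a finite directed graph with node set $V$. Link $\ell$ goes from node $\ell^-$ to node $\ell^+$. Until Section~\ref{sect:approx}, there is one file, with source $s$ and user $d\neq s$. A \emph{route} is a simple directed path from $s$ to $d$. The file changes at the points of a stationary point process, which is almost surely nonempty and independent of the network.

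The \emph{schedule} of link $\ell$ is a stationary simple point process of finite rate $r_\ell$. At each of its points, $\ell^-$ sends its version to $\ell^+$ with no delay. Each transmission is lost independently with probability $q_\ell\in[0,1)$. Every node keeps the newest version it has received. We consider two classes of policies.
\begin{itemize}
\item In a \emph{link-independent} policy, the schedules of all links are independent. The Poisson policies of \cite{kaswan21} are of this kind.
\item In a \emph{node-independent} policy, the schedules of the links leaving a node are jointly stationary but otherwise arbitrary, and different nodes are independent. This larger class gives each node its own clock.
\end{itemize}
\emph{Time sharing} means drawing a policy at random, with rates and freshness averaged over the draw. It is allowed only where we say so.

A \emph{periodic route} is a policy in which each link $\ell$ of one route transmits with period $1/R_\ell$ and an independent uniform phase, while $R_\ell=0$ on all other links. We also count the silent policy as a periodic route.

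The freshness $F$ is the probability that the user holds the current version at time $0$. Given prices $p_\ell>0$ and a budget $C$, our basic problem is
\begin{align}\label{problem}
\max~F \quad \text{s.t.} \quad \sum_\ell p_\ell r_\ell\leq C,
\end{align}
where the maximum is over both the rates and the laws of the schedules.

\subsection{Freshness of a General Policy}
A \emph{chain} is a sequence of successful transmissions, at increasing times, along a route. The age $\Delta$ is the infimum of those $x$ for which $(-x,0)$ contains a chain. The user is fresh when the file has not changed during the last $\Delta$ time units. Thus,
\begin{align}
F=\E[g(\Delta)],\quad g(x)=\PP(\text{no change in }(0,x]),
\end{align}
with $g(\infty)=0$. For a Poisson source of rate $\lambda$, $g(x)=e^{-\lambda x}$. In general, $g(x)-g(x+\delta)$ is the probability of a change in $(0,\delta]$ and none in $(\delta,\delta+x]$. This is nonincreasing in $x$, so $g$ is convex for every stationary source.

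Let $\tau_\ell$ be the time of the first successful transmission on $\ell$ after time $0$. Let $S_\ell$ be the linear interpolation of the sequence $1,q_\ell,q_\ell^2,\ldots$ placed at $0,1,2,\ldots$. The next lemma adapts the argument of \cite{maranzatto25} to our schedules.

\begin{lemma}\label{lem:fpp}
Under a node-independent policy, $\Delta$ has the same law as
\begin{align}
T=\min_{\text{routes }\pi}\ \sum_{\ell\in\pi}\tau_\ell .
\end{align}
Moreover, $\PP(\tau_\ell>x)\geq S_\ell(r_\ell x)$, with equality for a periodic schedule. In particular, $\PP(\tau_\ell\leq x)\leq r_\ell x$.
\end{lemma}

\begin{Proof}
By stationarity, $(-x,0)$ and $(0,x)$ are equally likely to contain a chain. Hence, $\Delta$ has the law of the time at which $d$ is reached by a version created at time $0$.

Reveal the nodes in the order in which they are reached. The identity of the next node $v$ and its arrival time $a_v$ depend only on the schedules and losses of the nodes already revealed. The successful transmissions of $v$, viewed from time $a_v$, are therefore independent of everything revealed and have their original law. Nodes that are never reached are left unshifted. Consequently, the waits from $a_{\ell^-}$ to the next success on $\ell$ have the same joint law as $(\tau_\ell)$. The arrival times are the shortest path distances for these waits, which proves the first claim.

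Let $n$ be the number of transmissions on $\ell$ in $(0,x]$. Since $S_\ell$ is convex, $\PP(\tau_\ell>x)=\E[S_\ell(n)]\geq S_\ell(r_\ell x)$. For a periodic schedule, $n$ takes at most two consecutive values, which gives equality.
\end{Proof}

\subsection{Freshness of a Periodic Route}
Let $\xi_\ell$ have survival function $S_\ell$. It is the sum of a uniform variable on $(0,1)$ and an independent geometric variable, so
\begin{align}
\phi_\ell(z)=\E[e^{-z\xi_\ell}]=\frac{1-e^{-z}}{z}\cdot\frac{1-q_\ell}{1-q_\ell e^{-z}} .
\end{align}
The function $\psi_\ell=-\log\phi_\ell$ increases continuously from $\psi_\ell(0)=0$ to $\infty$. For a Poisson source, Lemma~\ref{lem:fpp} gives the freshness of a periodic route on $\pi$ as
\begin{align}\label{routeF}
F=\prod_{\ell\in\pi}\phi_\ell(\lambda/R_\ell).
\end{align}

\section{Structure of the Optimal Policy}\label{sect:structure}

\subsection{Poisson Source and Independent Links}
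In this subsection and the next, we rescale time so that $\lambda=1$. Given a policy, we delete the links of rate zero and then the nodes that cannot reach $d$. This does not change $T$. If no route remains, then $F=0$ and the silent policy suffices, so we assume that one remains.

We first compare a periodic link with a memoryless one. Let
\begin{align}
\beta_\ell(z)=\frac{\phi_\ell(z)}{1-\phi_\ell(z)}=\frac{1}{e^{\psi_\ell(z)}-1}.
\end{align}

\begin{lemma}\label{lem:compare}
Let $z>0$, and let $\zeta$ be exponential with rate $\beta_\ell(z)$. For all $A,B\geq0$ and $0<\theta\leq1$,
\begin{align}
\E[\max\{A,Be^{-z\xi_\ell}\}]&\leq\E[\max\{A,Be^{-\zeta}\}],\label{cmp1}\\
\beta_\ell(z/\theta)&\leq\theta\,\beta_\ell(z).\label{cmp2}
\end{align}
\end{lemma}

\begin{Proof}
We drop the index $\ell$ and write $\beta=\beta(z)$. For $a,b\in[0,1]$, the difference $S(a)S(b)-S(a+b)$ equals $(1-q)^2ab$ if $a+b\leq1$, and $(1-q)^2(1-a)(1-b)$ otherwise. Since $S(x+1)=qS(x)$, we get $S(a+b)\leq S(a)S(b)$ for all $a,b\geq0$.

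Let $J(a)=\int_a^\infty e^{-x}S(x/z)\,dx$. Then $J(0)=1-\phi(z)=1/(1+\beta)$, and
\begin{align}
J(a)\leq e^{-a}S(a/z)J(0)=-\frac{J'(a)}{1+\beta}.
\end{align}
It follows that
\begin{align}\label{Jbound}
J(a)\leq\frac{e^{-(1+\beta)a}}{1+\beta}=\int_a^\infty e^{-x}\,\PP(\zeta>x)\,dx,
\end{align}
with equality at $a=0$. Now, $\E[\max\{e^{-a},e^{-z\xi}\}]=1-J(0)+J(a)$ for $a\in[0,\infty]$, and the corresponding identity holds for $\zeta$. This proves (\ref{cmp1}) for $A<B$, and the case $A\geq B$ is trivial.

For (\ref{cmp2}), put $\alpha=1/\theta-1\geq0$. Integration by parts and (\ref{Jbound}) give
\begin{align}
\theta\big(1-\phi(z/\theta)\big)&=\int_0^\infty e^{-\alpha x}\big(-J'(x)\big)dx\nonumber\\
&=J(0)-\alpha\int_0^\infty e^{-\alpha x}J(x)\,dx\nonumber\\
&\geq\frac{1}{1+\beta+\alpha}.
\end{align}
Thus, $1-\phi(z/\theta)\geq1/(1+\theta\beta)$, which is (\ref{cmp2}).
\end{Proof}

Next, we choose the routes. For a probability distribution $(\theta_\pi)$ on routes, let $\theta_\ell=\sum_{\pi\ni\ell}\theta_\pi$.

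\begin{lemma}\label{lem:levels}
There are a distribution $(\theta_\pi)$ and node levels $t(v)\geq0$, with $t(d)=0$ and $L=t(s)$, such that the lengths $c_\ell=\psi_\ell(\theta_\ell/r_\ell)$ have the following properties.
\begin{enumerate}
\item[(a)] $\sum_{\ell\in\pi}c_\ell=L$ whenever $\theta_\pi>0$.
\item[(b)] $t(\ell^-)-t(\ell^+)\leq c_\ell$, with equality if $\theta_\ell>0$.
\item[(c)] For every $y$, the sum of $\theta_\ell$ over the links with $t(\ell^+)<y\leq t(\ell^-)$ is at most $1$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $(\theta_\pi)$ minimize $\sum_\ell\int_0^{\theta_\ell}\psi_\ell(x/r_\ell)\,dx$ over the simplex. The derivative with respect to $\theta_\pi$ is $\sum_{\ell\in\pi}c_\ell$. Hence, every route with $\theta_\pi>0$ is a shortest route for the lengths $c_\ell$. Let $t(v)$ be the distance from $v$ to $d$. Then (a) and (b) hold. The level is nonincreasing along a shortest route, so such a route contains at most one of the links in (c). Averaging over $\pi$ proves (c).
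\end{Proof}

We can now state our main result.

\begin{theorem}\label{thm:exact}
Let the source be Poisson, and let the loss probabilities be arbitrary. For every link-independent policy with rates $r$ and freshness $F$, there are periodic routes with rate vectors $R^\pi$, and probabilities $\theta_\pi$, such that each of these routes has freshness at least $F$ and
\begin{align}\label{average}
\sum_\pi\theta_\pi R^\pi_\ell\leq r_\ell\quad\text{for every link }\ell.
\end{align}
\end{theorem}

\begin{Proof}
Take $(\theta_\pi)$ from Lemma~\ref{lem:levels}. For $\theta_\pi>0$ and $\ell\in\pi$, set $R^\pi_\ell=r_\ell/\theta_\ell$. Then (\ref{average}) holds. By (\ref{routeF}) and (a), each of these routes has freshness $e^{-L}$. It remains to show that $\E[e^{-T}]\leq e^{-L}$.

The waits $\tau_\ell$ are independent. By Lemma~\ref{lem:fpp}, replacing them by independent variables $\xi_\ell/r_\ell$ cannot decrease $\E[e^{-T}]$. When all other waits are fixed, $e^{-T}$ has the form $\max\{A,Be^{-\tau_\ell}\}$. By (\ref{cmp1}), we may therefore replace the waits one at a time by independent exponential variables of rates $\hat\beta_\ell=\beta_\ell(1/r_\ell)$, again without decreasing $\E[e^{-T}]$. Applying (\ref{cmp2}) with $z=\theta_\ell/r_\ell$ and $\theta=\theta_\ell$ gives
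\begin{align}\label{key}
\hat\beta_\ell\,(e^{c_\ell}-1)\leq\theta_\ell .
\end{align}
This also holds if $\theta_\ell=0$, since then $c_\ell=0$.

With exponential waits, the set $W_x$ of nodes within distance $x$ of $s$ is a Markov chain in $x$. Each link $\ell$ leaving the set adds $\ell^+$ at rate $\hat\beta_\ell$. For a set $W$, let $y=\min_{v\in W}t(v)$ and $h(W)=e^{-y}$. A link leaving $W$ changes $h$ only if $t(\ell^+)<y\leq t(\ell^-)$. By (b), it then increases $h$ by at most $(e^{c_\ell}-1)h(W)$. By (\ref{key}) and (c), the drift of $h$ at $W$ is at most $h(W)$.

Hence, $e^{-x}h(W_x)$ is a bounded supermartingale. It starts at $e^{-L}$ and equals $e^{-T}$ at time $T$. Optional stopping gives $\E[e^{-T}]\leq e^{-L}$.
\end{Proof}

\begin{corollary}\label{cor}
For a Poisson source, in every network and for all loss probabilities, prices and budgets, a periodic route solves (\ref{problem}) among all link-independent policies.
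\end{corollary}

\begin{Proof}
By (\ref{average}), one of the routes in Theorem~\ref{thm:exact} costs no more than the given policy. The maximum of (\ref{routeF}) under the budget is attained by compactness.
\end{Proof}

\subsection{Poisson Source and Coordinated Links}
A node that serves its neighbors in turn has dependent outgoing links, so we cannot replace their waits one at a time. A different argument shows that such coordination is worth at most $10\%$ of the budget, whatever the size of the network.

\begin{theorem}\label{thm:node}
Let the source be Poisson and the links lossless. Then Theorem~\ref{thm:exact} holds for every node-independent policy, with $1.1\,r_\ell$ on the right side of (\ref{average}). In particular, one periodic route with budget $1.1\,C$ is at least as fresh as every node-independent policy with budget $C$.
\end{theorem}

\begin{Proof}
Apply Lemma~\ref{lem:levels} to the rates $1.1\,r_\ell$, and set $R^\pi_\ell=1.1\,r_\ell/\theta_\ell$. As before, it suffices to prove $\E[e^{-T}]\leq e^{-L}$. Define $Y_\ell(\delta)=(e^{2\delta-\tau_\ell}-1)^+$. We first claim that
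\begin{align}\label{Ybound}
\E[Y_\ell(\delta)]\leq\theta_\ell(e^\delta-1),\qquad 0\leq\delta\leq c_\ell .
\end{align}
Put $u=e^\delta$. Since $\PP(\tau_\ell\leq x)\leq r_\ell x$,
\begin{align}
\E[Y_\ell(\delta)]&\leq r_\ell\int_0^{2\delta}xe^{2\delta-x}dx=r_\ell(u^2-1-2\log u)\nonumber\\
&\leq1.1\,r_\ell(u-1)(u-1/u).\label{Ystep}
\end{align}
For the last step, $1.1(u-1)(u-1/u)-(u^2-1-2\log u)$ vanishes at $u=1$ and has derivative $(u-1)(2u^2-9u+11)/(10u^2)$, which is nonnegative for $u\geq1$. Next, let $z=\theta_\ell/(1.1\,r_\ell)$. Since $(x\coth x)^2\leq1+x^2$,
\begin{align}
u\leq e^{c_\ell}=\frac z2+\frac z2\coth\frac z2\leq\frac z2+\sqrt{1+\frac{z^2}{4}} .
\end{align}
This means that $u-1/u\leq z$. Substituting into (\ref{Ystep}) proves (\ref{Ybound}).

Consider a route $\pi$. Let $f_1,\ldots,f_n$ be the links of $\pi$ at which the level reaches a strict new minimum, and let $L=y_0>y_1>\cdots>y_n=0$ be the successive minima. By (b), $y_{j-1}-y_j\leq c_{f_j}$. Also,
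\begin{align}\label{product}
e^{2L-\sum_{\ell\in\pi}\tau_\ell}\leq\prod_{j=1}^n\big(1+Y_{f_j}(y_{j-1}-y_j)\big).
\end{align}
Say that a possibly empty sequence of links $\ell_1,\ldots,\ell_k$ \emph{descends from $x$} if the numbers $x_0=x$ and $x_j=t(\ell_j^+)$ strictly decrease. For such a sequence, put $\delta_j=\min\{c_{\ell_j},x_{j-1}-x_j\}$.

The terms in the expansion of (\ref{product}) correspond to distinct sequences that descend from $L$, each with distinct transmitters. Since $Y_\ell$ is nondecreasing, each term is at most $\prod_jY_{\ell_j}(\delta_j)$. Hence, $e^{2L-T}$ is at most the sum of these products over all sequences that descend from $L$ and have distinct transmitters. The factors of each product are independent. By (\ref{Ybound}),
\begin{align}
\E[e^{2L-T}]\leq Z(L),
\end{align}
where $Z(x)$ is the sum of $\prod_j\theta_{\ell_j}(e^{\delta_j}-1)$ over all sequences that descend from $x$.

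We show that $Z(x)\leq e^x$ by induction over the node levels in increasing order. Clearly, $Z(0)=1$. We separate the first link of a sequence, and then use the induction hypothesis and the equality in (b). With both sums over the links satisfying $t(\ell^+)<x$ and $\theta_\ell>0$, this gives
\begin{align}
Z(x)&=1+\sum_{\ell}\theta_\ell\big(e^{\min\{c_\ell,\,x-t(\ell^+)\}}-1\big)Z(t(\ell^+))\nonumber\\
&\leq1+\sum_{\ell}\theta_\ell\int_{t(\ell^+)}^{\min\{t(\ell^-),x\}}e^y\,dy\leq e^x ,
\end{align}
where the last step is (c). Thus, $\E[e^{-T}]\leq e^{-2L}Z(L)\leq e^{-L}$.
\end{Proof}

We do not know whether $1.1$ can be replaced by $1$.

\subsection{Arbitrary Stationary Source}
The Poisson assumption on the source cannot simply be dropped from the results above.

\begin{lemma}\label{lem:example}
For every $\kappa\geq1$, there are a lossless network, prices and a renewal source for which a link-independent policy with budget $1$ is strictly fresher than every periodic route with budget $\kappa$.
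\end{lemma}

\begin{Proof}
Take a direct link of price $1$ and a two-hop route whose links have price $\epsilon=1/(32\kappa^2)$. Let the times between changes equal $1$ or $\eta<1/\kappa$, with probabilities in the ratio $1:(\kappa\eta)^{-2}$. Then $g$ is proportional to
\begin{align}
\tilde g(x)=(1-x)^++(\kappa\eta)^{-2}(\eta-x)^+ .
\end{align}
The direct link at its largest rate $\kappa$ gives $\E[\tilde g(T)]=1$. On the two-hop route, the density of $T$ at $x$ is at most $(\kappa/\epsilon)^2x$, so $\E[\tilde g(T)]\leq1+\eta/(6\epsilon^2)$.

Now run the direct link at rate $1/2$ and the other two at rate $1/(4\epsilon)$, all periodically. This costs $1$. Bounding the first term of $\tilde g$ with the two-hop route and the second with the direct link gives $\E[\tilde g(T)]\geq1-4\epsilon+1/(4\kappa^2)=1+1/(8\kappa^2)$. This is the largest of the three values when $\eta$ is small.
\end{Proof}

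With time sharing, however, periodic routes are optimal for every source. We will show that the waits along the shortest route have a nonincreasing joint density. In one dimension, such a density is a mixture of uniform densities by Khinchine's theorem. In higher dimensions, it need not be a mixture of products of uniform densities, but the following inequality suffices.

\begin{lemma}\label{lem:box}
Let $X\in(0,\infty)^k$ have a density $f$ that is nonincreasing in each coordinate. There is a random vector $b\in(0,\infty)^k$ such that
\begin{align}\label{boxcost}
\E[1/b_j]=\lim_{\delta\downarrow0}\PP(X_j\leq\delta)/\delta\quad\text{for all }j,
\end{align}
and $\E[g(\sum_jX_j)]\leq\E[g(\sum_jU_jb_j)]$ for every bounded convex $g$. Here, the $U_j$ are uniform on $(0,1)$ and independent of each other and of $b$.
\end{lemma}

\begin{Proof}
Let $(X,H)$ be uniform on $\{(x,y):0<y<f(x)\}$, independently of the $U_j$. The section of this set through $(X,H)$ in direction $j$ is an interval with endpoints $0$ and $b_j$, where $0<b_j<\infty$ almost surely. The length $b_j$ depends only on $H$ and the $X_i$ with $i\neq j$, and it is nonincreasing in each $X_i$. Given these variables, $X_j$ is uniform on $(0,b_j)$. Thus, $\PP(X_j\leq\delta)/\delta=\E[\min\{1/\delta,1/b_j\}]$, and monotone convergence gives (\ref{boxcost}).

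Let $D_j=\sum_{i\leq j}U_ib_i+\sum_{i>j}X_i$. Condition on $H$, on the $X_i$ with $i\neq j$, and on $U_1,\ldots,U_{j-1}$. Then $X_j'=U_jb_j$ is an independent copy of $X_j$, and
\begin{align}
D_{j-1}=X_j+w(X_j),\qquad D_j=X_j'+w(X_j),
\end{align}
for a nonincreasing function $w$. For $x<x'$, both $x+w(x)$ and $x'+w(x')$ lie between $x+w(x')$ and $x'+w(x)$, and the two pairs have equal sums. By convexity,
\begin{align}
&g(x+w(x))+g(x'+w(x'))\nonumber\\
&\qquad\leq g(x'+w(x))+g(x+w(x')).
\end{align}
This inequality is symmetric in $x$ and $x'$. Averaging it at $(X_j,X_j')$ gives $\E[g(D_{j-1})]\leq\E[g(D_j)]$. Taking $j=1,\ldots,k$ completes the proof.
\end{Proof}

\begin{theorem}\label{thm:share}
Let the links be lossless. Consider any node-independent policy, or any time sharing of such policies, with rates $r$ and age $\Delta$. There is a time sharing of periodic routes, with average rates at most $r$ and age $\Delta'$, such that $\E[g(\Delta')]\geq\E[g(\Delta)]$ for every bounded convex $g$. In particular, it is at least as fresh for every stationary source.
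\end{theorem}

\begin{Proof}
Order the routes once and for all. When $T<\infty$, let $\gamma$ be the first route that attains $T$. For $\pi=(\ell_1,\ldots,\ell_k)$ and a Borel set $B\subseteq(0,\infty)^k$, let
\begin{align}
\mu_\pi(B)=\PP\big(\gamma=\pi,\ (\tau_{\ell_1},\ldots,\tau_{\ell_k})\in B\big).
\end{align}
Given the time sharing draw, these $k$ waits belong to different nodes and are independent. Each has a bounded density on $(0,\infty)$, because a schedule of rate $r$ meets an interval of length $\delta$ with probability at most $r\delta$. Hence, $\mu_\pi$ is absolutely continuous.

Move all transmissions of node $\ell_j^-$ earlier by $\delta$. This preserves the law of the policy. If $\tau_{\ell_j}>\delta$, then $\tau_{\ell_j}$ decreases by exactly $\delta$. The other waits of this node decrease by at most $\delta$, and the remaining waits do not change. A route leaves this node at most once. Thus, $\pi$ becomes shorter by $\delta$ and no route becomes shorter by more, so $\gamma=\pi$ remains true if it was true before. With $\mathbf{e}_j$ the $j$th unit vector, we conclude that
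\begin{align}\label{shift}
\mu_\pi(B+\delta\mathbf{e}_j)\leq\mu_\pi(B).
\end{align}
By Lebesgue differentiation, $\limsup_n n^k\mu_\pi(x+(0,1/n]^k)$ is a density of $\mu_\pi$. By (\ref{shift}), it is nonincreasing in each coordinate.

The new policy is silent with probability $\PP(T=\infty)$, and selects route $\pi$ with probability $\PP(\gamma=\pi)$. It then draws $b$ from Lemma~\ref{lem:box}, applied to the normalized measure $\mu_\pi$, and gives link $\ell_j$ the period $b_j$. Given $\pi$ and $b$, its age has the law of $\sum_jU_jb_j$. Lemmas~\ref{lem:fpp} and~\ref{lem:box} therefore give the inequality for $g$. By (\ref{boxcost}), its average rate on link $\ell$ is
\begin{align}
\lim_{\delta\downarrow0}\frac1\delta\sum_{\pi\ni\ell}\PP(\gamma=\pi,\ \tau_\ell\leq\delta)\leq r_\ell ,
\end{align}
since the events are disjoint and $\PP(\tau_\ell\leq\delta)\leq r_\ell\delta$.
\end{Proof}

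Let $a\geq0$ be any nondecreasing concave age penalty. Taking $g=n-\min\{a,n\}$ and letting $n\to\infty$ shows that the same policy also satisfies $\E[a(\Delta')]\leq\E[a(\Delta)]$. Our proof does not cover other penalties, such as the probability of missing a deadline.

\section{Approximate Solution}\label{sect:approx}
We now consider $N$ files. File $i$ has source $s_i$, user $d_i$, Poisson change rate $\lambda_i$, link rates $r_{i\ell}$ and freshness $F_i$. Given coefficients $p_{mi\ell}\geq0$, the problem is
\begin{align}
\max~&\sum_{i=1}^NF_i\nonumber\\
\text{s.t.}~&\sum_{i,\ell}p_{mi\ell}\,r_{i\ell}\leq C_m,\quad m=1,\ldots,M.\label{many}
\end{align}
Let $F^*$ be the supremum over all time sharings of link-independent policies. If the links are lossless, Theorem~\ref{thm:share} shows that admitting node-independent policies does not change $F^*$. Theorem~\ref{thm:exact} reduces (\ref{many}) to a flow problem, which we round in the usual way for separable problems \cite{aubin76}.

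\begin{theorem}\label{thm:alg}
For rational data and $0<\epsilon<1$, one can compute, in time polynomial in the input size and $1/\epsilon$, a feasible time sharing of periodic routes with total freshness at least $F^*-\epsilon$. One can also compute a feasible policy with one fixed, possibly silent, periodic route per file and total freshness at least $F^*-M-\epsilon$.
\end{theorem}

\begin{Proof}
Let $\delta=\epsilon/N$, $\sigma=\delta/(2|V|)$ and $n=\lceil(\log(1/\delta)+\delta)/\sigma\rceil$. For $1\leq j\leq n$, find by bisection a rational rate $R_{i\ell j}$ with
\begin{align}
(j-1)\sigma\leq\psi_\ell(\lambda_i/R_{i\ell j})\leq j\sigma .
\end{align}
This takes polynomial time, since $\psi_\ell(z)\geq\log z$ and $0\leq\psi_\ell'\leq1/(1-q_\ell)$.

For file $i$, form an acyclic graph on $V\times\{0,\ldots,n\}$. It has an arc from $(\ell^-,k)$ to $(\ell^+,k+j)$, which uses rate $R_{i\ell j}$ on link $\ell$ per unit of flow. At most one unit of flow leaves $(s_i,0)$, and flow ending at $(d_i,k)$ earns $e^{-k\sigma}$ per unit. Maximizing the total earnings under the $M$ budgets is a linear program of polynomial size.

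Consider a periodic route of freshness $F_i\geq\delta$. On each of its links, choose $j=\lceil\psi_\ell(\lambda_i/R_\ell)/\sigma\rceil+1$. This gives a path that uses no larger rates and earns at least $e^{-\delta}F_i\geq F_i-\delta$. A route with $F_i<\delta$ can be silenced at a loss of at most $\delta$. By Theorem~\ref{thm:exact} and averaging, the value of the program is at least $F^*-\epsilon$.

Conversely, decompose an optimal flow into polynomially many paths. Each projects to a walk in the network. Erasing its cycles gives a periodic route with no larger rates, whose freshness is at least the earnings of the path. This proves the first claim.

Now optimize the weights of these routes again, including a silent route for each file, and take a basic optimal solution. There are $N$ normalization constraints and $M$ budgets, so at most $N+M$ weights are positive. Every file has a positive weight, so at most $M$ files have more than one. Silencing these files keeps the policy feasible and loses at most $M$.
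\end{Proof}

The network of \cite{kaswan21} has $M=K+1$. Its gap of $0.5(K-1)$ is measured against the best Poisson policy. The gap $K+1+\epsilon$ above is measured against all node-independent policies, and is also independent of $N$.

\section{Numerical Results}
We evaluate the formulas on a small lossless example. Take $\lambda=1$, two parallel caches, unit prices and $C=4$. With Poisson links, an equal split over the four links gives $F=10/27\approx0.370$, and a single route gives $4/9\approx0.444$ \cite{kaswan21}. With independent periodic links, the equal split gives $0.491$, and a single route gives $\phi(1/2)^2\approx0.619$, where $\phi(z)=(1-e^{-z})/z$. Since $\phi(1/R)$ is concave in $R$, equal rates on the two hops are best. By Corollary~\ref{cor}, the last value is the optimum over all link-independent policies.

Now add a direct link of price $5$. For every $C$, the optimum over link-independent policies is $\max\{\phi(5/C),\phi(2/C)^2\}$. The direct link is better at $C=0.5$, with $0.100$ against $0.060$, and a cache is better at $C=4$, with $0.619$ against $0.571$. The best route thus changes with the budget, but at no budget does it help to use two routes together.

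\end{document}
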